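# Estimation of a mixture of linear regressions with one known component from fewer observations than explanatory variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-component mixture of regressions of Bordes, Kojadinovic and Vandekerkhove is studied with $d$ Gaussian explanatory variables, $n$ observations and no sparsity. When $n$ is much smaller than $d$, the unknown slope cannot be estimated. It is shown that the mixing proportion, the length of the slope and the c.d.f. of the error can nevertheless be recovered, and the required sample size is determined. Suppose that the known error is normal and that its c.d.f. lies at uniform distance $\delta\le 1/6$ from that of the response. For $d\ge n$, the minimax risk for the proportion is then of order
$$\min\{1,\ d/n^{3/2},\ \sqrt d/(n\delta)\}.$$
Hence $n\gg d^{2/3}$ is necessary and sufficient over the whole model, whereas $n\gg d^{1/2}$ is enough if $\delta$ stays away from zero. The rate is attained by an explicit estimator that does not use $\delta$, and a confidence interval is given that is asymptotically valid whenever $n\gg d^{2/3}$. The lower bounds rest on a general inequality for the Fisher information of an integrated likelihood. Two extensions are treated: a less well known first component, and $J$ unknown components with proportional slopes, for which the threshold is $d^{2J/(2J+1)}$.

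## 1. Introduction

A modest association between a response $Y$ and a vector $X\in\mathbb R^d$ may reflect a weak effect on all individuals or a strong effect on a few. A mixture of regressions in which one component is a known baseline separates these explanations, through the proportion $\pi$ of individuals who depart from the baseline and their slope $\beta$.

Vandekerkhove [18] introduced such a model with an unspecified symmetric error. Bordes, Kojadinovic and Vandekerkhove [2] removed the symmetry. For $d=1$ they obtained asymptotically normal estimators of the Euclidean parameters and of the error c.d.f., and they closed their paper with the moment equations for general $d$. Related moment estimators appear in [8]. Mixtures without a known component were studied semiparametrically in [11, 12, 15]. In all these works $d$ is fixed. For large $d$, mixtures of regressions are usually fitted by recovering the slopes, which requires sparsity [17, 20] or $n$ at least of order $d$ [5].

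For a single regression, some features can be estimated long before the slope. Dicker [7] and Verzelen and Gassiat [19] estimated the signal strength from $n\gg\sqrt d$ observations. Kong and Valiant [13] extended this to the best linear approximation of an arbitrary response. They also found exponents between $1/2$ and $1$, caused by an unknown covariance of $X$. Chen, Liu and Mukherjee [4] developed moment methods for generalized linear models with $d$ proportional to $n$. Applied to the mixture, the estimators of signal strength recover the product $\pi\|\beta\|$, which is precisely the quantity that confuses the two explanations above.

This paper asks how many observations are needed to separate $\pi$ from $\|\beta\|$, and how much the known component helps. To our knowledge the question has not been considered. The answers, for uniformly consistent estimation of $\pi$, are as follows.

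| Known about the first component | Sample size |
|---|---|
| Line and (normal) error law, the latter separated from the law of $Y$ | $n\gg d^{1/2}$ is necessary and sufficient |
| Line and (normal) error law, no separation | $n\gg d^{2/3}$ is necessary and sufficient |
| Line only, with or without separation | $n\gg d^{2/3}$ is necessary and sufficient |
| Nothing | impossible if $n=o(d)$ |

The estimators are simple: half of the sample selects a direction, along which the other half follows the univariate model of [2]. The main difficulty is to show that nothing better exists. Once $n\gg\sqrt d$, both hypotheses to be compared are easily distinguished from independence of $X$ and $Y$, so the usual second-moment comparison with independence gives nothing. We bound instead the Fisher information of the whole sample by that of one observation given the others (Proposition 5.1).

Sections 2 and 3 present the model and the identities behind the estimators. Upper bounds are stated in Section 4, lower bounds in Section 5 and extensions in Section 6. The appendices contain the proofs.

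## 2. Problem and notation

Let $X\sim\mathcal N(0,I_d)$, let $Z$ be Bernoulli with parameter $\pi$, and let $\varepsilon^*,\varepsilon$ be centered with c.d.f.s $F^*,F$. These four variables are independent. After subtraction of the known line, the model of [2, Section 7.2] reads
$$Y=(1-Z)\varepsilon^*+Z(\alpha+\beta^\top X+\varepsilon).\tag{1}$$
We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$. The c.d.f. $F^*$ is known and $(\alpha,\beta,\pi,F)$ is unknown. Any known nonsingular Gaussian design reduces to this one by standardization.

Put $b=\|\beta\|$ and fix $M\ge4$. We work under two assumptions.

- **A1.** $\pi\in[1/M,1]$, $b\in[1/M,M]$ and $|\alpha|\le M$.
- **A2.** $\mathbb E|\varepsilon^*|^5\le M^5$ and $\mathbb E|\varepsilon|^5\le M^5$.

Let $F_Y$ and $H$ be the c.d.f.s of $Y$ and of $\alpha+\beta^\top X+\varepsilon$. Then
$$F_Y-F^*=\pi(H-F^*).\tag{2}$$
The set of parameters satisfying A1 and A2 is denoted by $\Theta_d$, and its subset on which $\|F_Y-F^*\|_\infty=\delta$ by $\Theta_d(\delta)$.

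The value $\delta=0$ has a practical meaning. It occurs when a fraction $1-\pi$ of the responses belong to other individuals of the same population, as in the mixture model for linkage errors of [16].

Rates are expressed through
$$\kappa=1+\frac dn,\qquad \rho(\delta)=\min\left\{1,\ \frac{\kappa}{\sqrt n},\ \frac1\delta\sqrt{\frac\kappa n}\right\},\qquad \delta\in[0,1].$$
In particular, $\rho(0)=1\wedge(\kappa/\sqrt n)$ and $\rho(1)=1\wedge\sqrt{\kappa/n}$.

The letters $c,C$ denote positive constants depending only on $M$, and $\asymp$ means equality up to such constants. We write $\varphi,\Phi$ for the standard normal p.d.f. and c.d.f., and $(h_k)_{k\ge0}$ for the Hermite polynomials, orthonormal in $L^2(\varphi)$.

## 3. Identifiability from one projection

Let $v$ be a unit vector, $T=v^\top X$ and $s=v^\top\beta$. The variable $\varepsilon_v=\varepsilon+(\beta-sv)^\top X$ is centered and independent of $T$, and
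$$Y=(1-Z)\varepsilon^*+Z(\alpha+sT+\varepsilon_v).$$
Thus $(T,Y)$ follows the univariate model with slope $s$. Keeping the numbering of the coefficients in [2], we have
$$\lambda_2=\mathbb E(TY)=\pi s,\qquad\lambda_4=\mathbb E(TY^2)=2\pi\alpha s,\qquad\lambda_5=\tfrac12\mathbb E\{(T^2-1)Y^2\}=\pi s^2.\tag{3}$$
If $s\neq0$, this gives two formulas of [2], namely $\alpha=\lambda_4/(2\lambda_2)$ and $\pi=\lambda_2^2/\lambda_5$. Neither uses $F^*$.

Now let $\psi_t(y)=y\wedge t-0\wedge t$, whose derivative is $\mathbf 1(y\le t)$ almost everywhere. Gaussian integration by parts in $T$ yields
$$L(t)=\mathbb E\{T\psi_t(Y)\}=\pi sH(t),\qquad t\in\mathbb R.\tag{4}$$
Hence $H=L/\lambda_2$. When $\delta>0$, (2) provides a second formula for the proportion: $\pi=\delta/\|H-F^*\|_\infty$.

The first formula for $\pi$ relies on a signal of size $s^2$, and the second on a signal of size $s\delta$. Since the data provide a direction with $s$ of order at least $\kappa^{-1/2}$, these account for the last two terms of $\rho(\delta)$.

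## 4. Estimation

### 4.1. Estimation of the Euclidean parameters

Let $m=\lfloor n/2\rfloor$. As $\mathbb E(YX)=\pi\beta$, we follow a classical idea from single-index regression [3] and take
$$R=\frac1m\sum_{i=1}^mY_iX_i,\qquad v=R/\|R\|,$$
with $v$ an arbitrary unit vector if $R=0$. Let $\lambda_{n,2},\lambda_{n,4},\lambda_{n,5},L_n,F_{Y,n}$ be the empirical versions of (3), (4) and $F_Y$, computed from $(T_i,Y_i)=(v^\top X_i,Y_i)$, $m<i\le2m$. Set $H_n=L_n/\lambda_{n,2}$, $\delta_n=\|F_{Y,n}-F^*\|_\infty$ and
$$\alpha_n=\left[\frac{\lambda_{n,4}}{2\lambda_{n,2}}\right],\qquad\pi_n'=\left[\frac{\lambda_{n,2}^2}{\lambda_{n,5}}\right],\qquad\pi_n''=\left[\frac{\delta_n}{\|H_n-F^*\|_\infty}\right].$$
Square brackets denote projection on the range allowed by A1, and a ratio with zero denominator is set to one. Finally, let
$$\pi_n=\begin{cases}\pi_n'&\text{if }\delta_n<\kappa^{-1/2},\\ \pi_n''&\text{otherwise,}\end{cases}\qquad b_n^2=\left[\frac{\|R\|\lambda_{n,2}}{\pi_n^2}\right].$$
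Apart from two suprema over the real line, the computation takes $O(nd)$ operations. The risks are bounded in Appendix A.

**Proposition 4.1.** *For every $F^*$ satisfying A2, all $n\ge2$ and $d\ge1$, and every parameter in $\Theta_d(\delta)$:*

1. $\mathbb E|\alpha_n-\alpha|+\mathbb E(\|H_n-H\|_\infty\wedge1)\le C\rho(1)$;
2. $\mathbb E|\pi_n'-\pi|\le C\rho(0)$;
3. $\mathbb E|\pi_n-\pi|+\mathbb E|b_n-b|\le C\rho(\delta)$.

All these rates are $n^{-1/2}$ when $d=O(n)$.

### 4.2. A confidence interval for the proportion

Let $s_n=\lambda_{n,5}/\lambda_{n,2}$, and let $\sigma_n^2$ be the empirical variance of
$$2s_nT_iY_i-\tfrac12(T_i^2-1)Y_i^2,\qquad m<i\le2m.$$
Define $\mathrm{se}_n=\sigma_n/(s_n^2\sqrt m)$. The next statement is established in Appendix B.

**Proposition 4.2.** *Let $n\to\infty$ with $d=o(n^{3/2})$. Along any sequence of models satisfying A1 and A2, we have $\mathrm{se}_n=O_P(\kappa/\sqrt n)$ and*
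$$\mathrm{se}_n^{-1}\left(\lambda_{n,2}^2/\lambda_{n,5}-\pi\right)\rightsquigarrow\mathcal N(0,1).$$

The Wald interval is therefore asymptotically valid, uniformly over $\Theta_d$, and it does not require $F^*$.

### 4.3. Estimation of the functional parameter

The estimator of $F$ in [2] is built from residuals, which are not available when $\beta$ cannot be estimated. We start instead from the relation $H(\cdot+\alpha)=F*\mathcal N(0,b^2)$, under one more assumption.

- **A3.** $F$ has an $M$-Lipschitz density.

Let $\omega(x)=1/\{2-\log(x\wedge1)\}$, with $\omega(0)=0$. Let $(F_n,\tilde b_n)$ minimize, up to $1/n$, the criterion
$$|a-b_n|+\omega\big(\|G*\mathcal N(0,a^2)-H_n(\cdot+\alpha_n)\|_\infty\big)\tag{5}$$
over $a\in[1/M,M]$ and c.d.f.s $G$ satisfying A3. The criterion is continuous, so the search can be restricted to a countable dense set, which ensures measurability. Appendix C contains the proof of the following bound.

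**Proposition 4.3.** *For every parameter in $\Theta_d(\delta)$ satisfying A3,*
$$\mathbb E\|F_n-F\|_\infty\le C\big\{\rho(\delta)+\omega(\rho(1))\big\}.$$
*In particular, $F_n$ is uniformly consistent whenever $\rho(\delta)\to0$.*

## 5. Lower bounds

### 5.1. The information in an integrated likelihood

Let $p_{\theta,u}$ be positive densities indexed by a real parameter $\theta$ and a nuisance parameter $u$. Draw $U$ from a law that does not depend on $\theta$. Given $U$, let $O_1,O_2,\dots$ be i.i.d. with density $p_{\theta,U}$.

Put $\ell_i=\partial_\theta\log p_{\theta,U}(O_i)$, and assume that $\mathbb E(\ell_1\mid U)=0$ and $\mathbb E\ell_1^2<\infty$. Define
$$I_n=\mathbb E\Big[\Big\{\mathbb E\Big(\sum_{i=1}^n\ell_i\,\Big|\,O_1,\dots,O_n\Big)\Big\}^2\Big],\qquad A_n=\mathbb E\big[\{\mathbb E(\ell_1\mid O_1,\dots,O_n)\}^2\big].$$
When differentiation in $\theta$ and integration in $u$ commute, as they do in all our applications, $I_n$ is the Fisher information of the sample after $U$ has been integrated out.

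Jensen's inequality gives $I_n\le n\mathbb E\ell_1^2$, which amounts to revealing $U$. The next result says that, up to a constant, it is enough to reveal what $2n$ observations say about $U$.

**Proposition 5.1.** *For all $N,n\ge1$,*
$$\sum_{k=1}^N\frac{I_k}{k}\le NA_N\qquad\text{and}\qquad I_n\le4nA_{2n}.$$

The first inequality is an equality when $U$ is constant.

We apply this to single-index models. Let $U$ be uniform on the unit sphere of $\mathbb R^d$, and let $O=(X,Y)$, where $X\sim\mathcal N(0,I_d)$ is independent of $U$ and $Y$ has conditional density $q_\theta(\cdot\mid U^\top X)$. At the value of $\theta$ considered, suppose that, for some $\eta>0$,
$$q_\theta(y\mid z)\ge\eta\varphi(y),\qquad\frac{\partial_\theta q_\theta(y\mid z)}{\varphi(y)}=\sum_{k\ge0}g_k(y)h_k(z)\quad\text{in }L^2(\varphi\otimes\varphi),\tag{6}$$
and that $\int\partial_\theta q_\theta(y\mid z)\,dy=0$. Put $\gamma_k=\int g_k^2\varphi$. In model (1), the lower bound in (6) will be supplied by the known component.

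**Proposition 5.2.** *Let $d\ge4n$ and $r=n/d+d^{-1/2}$. For every integer $K\ge1$, there is a constant $C_K$, depending only on $K$, such that*
$$I_n\le\frac{C_K\,n}{\eta}\sum_{k\ge0}\gamma_k\,r^{k\wedge K}.$$

Both propositions are proved in Appendix D. The proofs borrow three devices: the deletion of two observations to bound a covariance, familiar from the study of stable algorithms [10]; the Hermite expansion of a single-index model [6]; and the overlap of two posterior draws [1]. We have not found the resulting inequalities in the literature.

### 5.2. Optimality of the estimators

The main result, proved in Appendix E, is the following. Infima are over all estimators.

**Proposition 5.3.** *Let $F^*=\Phi$. For all $n\ge2$, $d\ge1$ and $\delta\in[0,1/6]$,*
$$\inf_{\hat\pi}\sup_{\Theta_d(\delta)}\mathbb E|\hat\pi-\pi|\ \asymp\ \inf_{\hat b}\sup_{\Theta_d(\delta)}\mathbb E|\hat b-b|\ \asymp\ \rho(\delta).$$
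*Over the part of $\Theta_d(\delta)$ satisfying A3, the minimax risk for $F$ in the uniform norm is at least $c\rho(\delta)$. Over $\Theta_d$, the minimax risks for $\pi$ and $b$ are of order $\rho(0)$, and that for $\alpha$ is of order $\rho(1)$.*

Combined with Proposition 4.3, this shows that, as $d\to\infty$, each of $\pi$, $b$ and $F$ has a uniformly consistent estimator on these classes if and only if
$$n\gg\min\{d^{2/3},\ \sqrt d/\delta\}.$$
The two regimes meet at $\delta=d^{-1/6}$. For $\delta=0$, the proof uses only $\alpha=0$ and normal errors. The exponent $2/3$ is thus already present in the fully parametric model.

## 6. Conclusion and extensions of the model

The proportion in (1) can be estimated from $o(d)$ observations, at a rate determined above up to constants. For $F$, it is the consistency threshold that has been determined, and we do not claim that the logarithmic term in Proposition 4.3 is optimal. All results assume a known Gaussian design. The upper bounds allow any $F^*$ satisfying A2, while Proposition 5.3 concerns the normal case, which is the one used in all the examples of [2].

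The two extensions below are proved in Appendix F.

### 6.1. Less knowledge of the first component

**Proposition 6.1.**

1. *Suppose that $F^*$ is unknown, subject to being centered and to A2. Over all models satisfying A1, A2 and $\|F_Y-F^*\|_\infty\ge1/15$, the minimax risk for $\pi$ is of order $\rho(0)$.*
2. *Suppose that the slope of the first component is unknown as well. If $n=o(d)$, no estimator of $\pi\vee(1-\pi)$ is uniformly consistent. This holds even with normal errors, $\pi\in\{1/2,3/4\}$, and slopes in the unit ball at distance at least $1/2$ from each other.*

In fixed dimension, knowing $F^*$ does not change the rate for $\pi$. Here it lowers the required sample size from $d^{2/3}$ to $d^{1/2}$ on separated models.

### 6.2. Several unknown components with proportional slopes

Suppose that individuals respond to one unknown index $u^\top X$, with $\|u\|=1$, at one of $J$ levels. With probability $\pi_j$, $1\le j\le J$,
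$$Y=\alpha_j+b_ju^\top X+\varepsilon_j.$$
With the remaining probability $1-\pi$, where $\pi=\sum_j\pi_j$, we have $Y=\varepsilon^*\sim\mathcal N(0,1)$. The label, the errors and $X$ are independent. With $b_0=0$ and $M\ge4J$, assume that
$$\pi_j\ge1/M,\qquad b_j-b_{j-1}\ge1/M,\qquad b_J\le M,\qquad\mathbb E|\alpha_j+\varepsilon_j|^{4J}\le M^{4J}.$$

**Proposition 6.2.** *In this model, the minimax risk for $\pi$ is of order $1\wedge(\kappa^J/\sqrt n)$. Uniformly consistent estimation is thus possible if and only if $n\gg d^{2J/(2J+1)}$.*

## Appendix A: Proof of Proposition 4.1

The quantities $s$, $\lambda_j$ and $L$ refer to the random direction $v$. Let $\Omega=\{\beta^\top R\ge\pi b^2/2\}$ and
$$\Delta=\sum_{j\in\{2,4,5\}}|\lambda_{n,j}-\lambda_j|+\|L_n-L\|_\infty+\|F_{Y,n}-F_Y\|_\infty.$$

**Lemma A.1.** *We have $\Pr(\Omega^c)\le C/n$, $\ \mathbb E(s^{-2}\mathbf 1_\Omega)\le C\kappa$ and $\mathbb E(\Delta\mid R)\le C/\sqrt n$.*

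*Proof.* By A1 and A2, $\mathbb E\{Y^2(a^\top X)^2\}\le C$ for every unit vector $a$. Hence $\mathbb E\|R\|^2\le\pi^2b^2+Cd/m\le C\kappa$. Also, $\beta^\top R$ has mean $\pi b^2\ge M^{-3}$ and variance at most $C/n$, so Chebyshev's inequality gives the first claim. On $\Omega$ we have $0<1/s=\|R\|/\beta^\top R\le C\|R\|$, which gives the second.

Now condition on $R$. Write $P$ for the law of $(T,Y)$ and $\mathbb P_m$ for the empirical measure of the second half of the sample. Each $\lambda_{n,j}$ is unbiased with variance at most $C/m$. Since $\psi_t(y)=\int_0^1y\mathbf 1(y\le t/a)\,da$,
$$\|L_n-L\|_\infty\le\sup_t\big|(\mathbb P_m-P)\{TY\mathbf 1(Y\le t)\}\big|.$$
Symmetrize, order the $Y_i$, and apply Doob's $L^2$ inequality to the resulting Rademacher partial sums. This bounds the expectation of the right-hand side by $4\{P(T^2Y^2)/m\}^{1/2}$. The same argument, with $TY$ replaced by $1$, handles $F_{Y,n}$. ∎

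**Proof of Proposition 4.1.** On $\Omega$,
$$|\alpha_n-\alpha|+\|H_n-H\|_\infty\wedge1\le C\Delta/s,\qquad|\pi_n'-\pi|\le C\Delta/s^2.\tag{7}$$
Indeed, if $\Delta\le\pi s/2$, then $\lambda_{n,2}\ge\pi s/2$, while $|\lambda_{n,4}-2\alpha\lambda_{n,2}|$ and $\|L_n-\lambda_{n,2}H\|_\infty$ are at most $C\Delta$. Otherwise, the first inequality holds because its left-hand side is bounded. Likewise, if $\Delta\le\pi s^2/2$, then $\lambda_{n,5}\ge\pi s^2/2$ and $|\lambda_{n,2}^2-\pi\lambda_{n,5}|\le C\Delta$, and otherwise the second inequality is trivial. Parts 1 and 2 follow from (7) and Lemma A.1.

For part 3, put
$$\Delta'=\|F_{Y,n}-F_Y\|_\infty+\|H_n-H\|_\infty,\qquad D_n=\|H_n-F^*\|_\infty.$$
By (2), $|\delta_n-\pi D_n|\le\Delta'$ and $|\delta_n-\delta|\le\Delta'$. If $D_n>\delta_n$, then $|\pi_n''-\pi|\le\Delta'/D_n$. If $D_n\le\delta_n$, then $\pi_n''=1$ and $\delta_n(1-\pi)\le\delta_n-\pi D_n\le\Delta'$. In both cases $\delta_n|\pi_n''-\pi|\le\Delta'$, and therefore
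$$(\delta\vee\delta_n)\,|\pi_n''-\pi|\le2(\Delta'\wedge1).\tag{8}$$

Let $\tau=\kappa^{-1/2}$ and $B=\sqrt{\kappa/n}/(\delta\vee\tau)$, so that $\rho(\delta)=1\wedge B$. By (8), Lemma A.1 and part 1, the event $\{\delta_n\ge\tau\}$ contributes at most $CB$ to $\mathbb E|\pi_n-\pi|$. For the complementary event there are two cases.

- If $\delta\le2\tau$, part 2 bounds its contribution by $C\kappa/\sqrt n\le CB$.
- If $\delta>2\tau$, its probability is at most $\Pr(|\delta_n-\delta|>\delta/2)\le C/(\delta\sqrt n)\le CB$.

This proves the bound for $\pi_n$. Finally,
$$\|R\|\lambda_{n,2}-\pi^2b^2=\|R\|(\lambda_{n,2}-\lambda_2)+\pi(\beta^\top R-\pi b^2)$$
has mean absolute value at most $C\sqrt{\kappa/n}\le CB$. Since $\pi_n,\pi,b_n,b$ all lie in $[1/M,M]$, the bound for $b_n$ follows. ∎

## Appendix B: Proof of Proposition 4.2

By Lemma A.1, $\Pr(\Omega)\to1$, $s^{-2}=O_P(\kappa)$ and $\Delta/s^2=O_P(\kappa/\sqrt n)=o_P(1)$. Hence $\lambda_{n,2}/\lambda_2$, $\lambda_{n,5}/\lambda_5$ and $s_n/s$ tend to one in probability.

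Let $W=2sTY-(T^2-1)Y^2/2$. The identity
$$\lambda_{n,2}^2-\pi\lambda_{n,5}=\pi(\mathbb P_m-P)W+(\lambda_{n,2}-\lambda_2)^2$$
gives
$$\sqrt m\,s^2\left(\lambda_{n,2}^2/\lambda_{n,5}-\pi\right)=\sqrt m(\mathbb P_m-P)W+o_P(1).$$
By A2 and the independence of the errors from $X$, we have $P|W|^{5/2}\le C$.

It remains to bound the variance $\sigma^2$ of $W$ under $P$ from below. Under $P$,
$$\mathbb E(Y\mid T)=\pi\alpha+\pi sT,\qquad\mathbb E(Y^2\mid T)=\mathbb EY^2+2\pi\alpha sT+\pi s^2(T^2-1).$$
Using $\mathbb E(T^2-1)^2=2$ and $\mathbb E(T^2-1)^3=8$, we obtain
$$P\{(T^2-1)W\}=4\pi s^2-(\mathbb EY^2+4\pi s^2)=-\mathbb EY^2.$$
The Cauchy–Schwarz inequality then gives $\sigma^2\ge(\mathbb EY^2)^2/2\ge M^{-6}/2$.

These bounds are uniform in $v$. Lyapunov's theorem, applied conditionally on $R$, shows that $\sqrt m(\mathbb P_m-P)W/\sigma\rightsquigarrow\mathcal N(0,1)$. The weak law for uniformly integrable arrays, together with $s_n-s=o_P(1)$, gives $\sigma_n/\sigma\to1$ in probability. Both claims follow. ∎

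## Appendix C: Proof of Proposition 4.3

We first prove a stability bound by the usual deconvolution kernel argument [9].

**Lemma C.1.** *Let $G_1,G_2$ satisfy A3, let $0\le a_1\le a_2\le M$, and put $x=\|G_1*\mathcal N(0,a_1^2)-G_2*\mathcal N(0,a_2^2)\|_\infty$. Then*
$$\|G_1-G_2\|_\infty\le C\{a_2-a_1+\omega(x)\}.$$

*Proof.* Let $G_3=G_2*\mathcal N(0,a_2^2-a_1^2)$. It satisfies A3, and Taylor's formula gives $\|G_3-G_2\|_\infty\le M(a_2^2-a_1^2)/2$. The function $D=G_1-G_3$ has a $2M$-Lipschitz derivative, and $\|D*\mathcal N(0,a_1^2)\|_\infty=x$.

Fix an even Schwartz function $\mathcal K$ of integral one whose Fourier transform $\hat{\mathcal K}$ is supported in $[-1,1]$, and let $\mathcal K_\nu=\nu^{-1}\mathcal K(\cdot/\nu)$. Then $\|D-D*\mathcal K_\nu\|_\infty\le C\nu^2$.

Moreover, $\mathcal K_\nu$ is the convolution of $\mathcal N(0,a_1^2)$ with the function whose transform is $\hat{\mathcal K}(\nu\xi)e^{a_1^2\xi^2/2}$. By rescaling and the inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$, that function has $L^1$ norm at most $Ce^{M^2/\nu^2}$. Thus
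$$\|D\|_\infty\le C\big(\nu^2+xe^{M^2/\nu^2}\big).$$
If $x=0$, let $\nu\to0$. Otherwise $x\in(0,1]$, and the choice $\nu^2=2M^2\omega(x)$ gives $\|D\|_\infty\le C\{\omega(x)+\sqrt x\}\le C\omega(x)$. ∎

**Proof of Proposition 4.3.** Let $x_n=\|H_n(\cdot+\alpha_n)-H(\cdot+\alpha)\|_\infty$. Since $b\ge1/M$, the c.d.f. $H$ is $M$-Lipschitz, so Proposition 4.1 gives $\mathbb E(x_n\wedge1)\le C\rho(1)$.

At $(F,b)$, criterion (5) equals $|b-b_n|+\omega(x_n)$. The function $\omega$ is nondecreasing and concave, hence subadditive. Lemma C.1 and the triangle inequality therefore yield
$$\|F_n-F\|_\infty\le C\{|b_n-b|+\omega(x_n)+1/n\}.$$
Proposition 4.1 and Jensen's inequality complete the proof. ∎

## Appendix D: Proofs of Propositions 5.1 and 5.2

**Proof of Proposition 5.1.** Fix $k\ge2$. Let $\mathcal F$ be the $\sigma$-field generated by $O_1,\dots,O_k$, and let $\mathcal F_{-j}$ be generated by the same variables without $O_j$. Put
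$$S_i=\mathbb E(\ell_i\mid\mathcal F),\qquad S_1'=\mathbb E(\ell_1\mid\mathcal F_{-2}),\qquad S_2'=\mathbb E(\ell_2\mid\mathcal F_{-1}).$$
By exchangeability, $I_k=kA_k+k(k-1)\mathbb E(S_1S_2)$.

We have $\mathbb E(\ell_1\mid U,\mathcal F_{-1})=0$, and $S_2'$ is $\mathcal F_{-1}$-measurable. Hence $\mathbb E(S_1S_2')=\mathbb E(\ell_1S_2')=0$. In the same way, $\mathbb E(S_1'S_2)=0$.

Next, $S_1'$ and $S_2'$ are one and the same function evaluated at $(O_1,O_3,\dots,O_k)$ and at $(O_2,O_3,\dots,O_k)$. They are thus i.i.d. given $(U,O_3,\dots,O_k)$, so that $\mathbb E(S_1'S_2')\ge0$. Consequently,
$$\mathbb E(S_1S_2)\le\mathbb E\{(S_1-S_1')(S_2-S_2')\}\le\mathbb E(S_1-S_1')^2=A_k-A_{k-1},$$
where the last equality holds because $S_1'=\mathbb E(S_1\mid\mathcal F_{-2})$. It follows that
$$I_k/k\le kA_k-(k-1)A_{k-1}.$$
As $I_1=A_1$, summation gives the first inequality.

Since $\mathbb E(\ell_{k+1}\mid O_1,\dots,O_k)=0$, the conditional expectations defining $I_k$ form a martingale in $k$. Hence $I_k$ is nondecreasing, and
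$$\frac{I_n}2\le\sum_{k=n+1}^{2n}\frac{I_k}k\le2nA_{2n}.\qquad∎$$

In the setting of Proposition 5.2, let $\Pi$ be the conditional law of $U$ given $O_2,\dots,O_{2n}$. Given these observations, let $V,V'$ be independent draws from $\Pi$.

**Lemma D.1.** *If $d\ge4n$, then $\mathbb E|V^\top V'|^k\le C_kr^k$ for every integer $k\ge1$.*

*Proof.* The span $\mathcal S$ of $X_2,\dots,X_{2n}$ has almost surely dimension $N=2n-1\le d/2$. Write $V=V_\parallel+V_\perp$ along $\mathcal S$ and $\mathcal S^\perp$, and decompose $V'$ similarly.

Jointly with $O_2,\dots,O_{2n}$, the vector $V$ has the same law as $U$. It is therefore uniform on the sphere and independent of $\mathcal S$. Thus $\|V_\parallel\|^2$ has the beta law with parameters $N/2$ and $(d-N)/2$, and
$$\mathbb E|V_\parallel^\top V_\parallel'|^k\le\mathbb E\|V_\parallel\|^{2k}=\prod_{j=0}^{k-1}\frac{N+2j}{d+2j}\le C_k(n/d)^k.$$

The likelihood depends on $u$ only through its projection on $\mathcal S$, so $\Pi$ is invariant under the orthogonal maps fixing $\mathcal S$ pointwise. Given the observations, $V'$ and $V_\parallel$, the vector $V_\perp$ is therefore uniform on a sphere of radius at most one in $\mathcal S^\perp$. That space has dimension at least $d/2$, whence $\mathbb E|V_\perp^\top V_\perp'|^k\le C_kd^{-k/2}$. The two bounds together prove the lemma. ∎

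**Proof of Proposition 5.2.** Write $p_u=p_{\theta,u}$ and $\dot p_u=\partial_\theta p_{\theta,u}$, and let $p_0$ be the standard normal density on $\mathbb R^{d+1}$. By Bayes' formula,
$$\mathbb E(\ell_1\mid O_1,\dots,O_{2n})=\frac{\int\dot p_u(O_1)\,\Pi(du)}{\int p_u(O_1)\,\Pi(du)}.$$
The denominator is the conditional density of $O_1$ given the other observations. By (6), it is at least $\eta p_0$. Hence
$$A_{2n}=\mathbb E\int\frac{\{\int\dot p_u\,\Pi(du)\}^2}{\int p_u\,\Pi(du)}\le\frac1\eta\,\mathbb E\int\frac{\dot p_V\,\dot p_{V'}}{p_0}=\frac1\eta\sum_{k\ge0}\gamma_k\,\mathbb E(V^\top V')^k.$$
The last step uses the identity $\mathbb E\{h_j(u^\top X)h_k(u'^\top X)\}=\mathbf 1(j=k)(u^\top u')^k$ for unit vectors $u,u'$. All interchanges are justified by $\sum_k\gamma_k<\infty$.

Since $|V^\top V'|\le1$, we have $|V^\top V'|^k\le|V^\top V'|^{k\wedge K}$. Lemma D.1 and Proposition 5.1 now give the result. ∎

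## Appendix E: Proof of Proposition 5.3

We use Le Cam's two-point argument in the following form. Let $q_\theta(y\mid z)$ be positive and smooth, with $\theta$ in an interval of length at least $c_0$. Let $Q_\theta$ be the law of the sample when $U$ is uniform on the sphere.

**Lemma E.1.** *Suppose that $I_n\le\bar I$ on the interval. Let the target $t(\theta)$ take values in a normed space, not depend on $u$, and satisfy $\|t(\theta)-t(\theta')\|\ge c_1|\theta-\theta'|$ whenever $|\theta-\theta'|\le c_0$. Then every estimator $\hat t$ satisfies*
$$\sup_{\theta,u}\mathbb E\|\hat t-t(\theta)\|\ge\tfrac14c_1(c_0\wedge\bar I^{-1/2}).$$

*Proof.* By the Cauchy–Schwarz inequality, the derivative in $\theta$ of the density of $Q_\theta$ has $L^1$ norm at most $\bar I^{1/2}$. If $|\theta-\theta'|=c_0\wedge\bar I^{-1/2}$, the total variation distance between $Q_\theta$ and $Q_{\theta'}$ is thus at most $1/2$. Integrating the triangle inequality against $Q_\theta\wedge Q_{\theta'}$ shows that the two average risks add up to at least $\|t(\theta)-t(\theta')\|/2$. ∎

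For $|b|<1$, let $\phi_b(\cdot\mid z)$ be the density of $\mathcal N(bz,1-b^2)$. Mehler's formula states that
$$\phi_b(y\mid z)=\varphi(y)\sum_{k\ge0}b^kh_k(y)h_k(z).\tag{9}$$

**Proof of Proposition 5.3.** The upper bounds are in Proposition 4.1.

*A least favorable path.* Let $w=\delta/\{2\Phi(1/2)-1\}$, which lies in $[0,1/2]$. Take $\theta=\pi\in[1/2,3/4]$ and
$$b=\frac1{4\pi},\qquad\beta=bu,\qquad\alpha=\frac w\pi,\qquad\alpha+\varepsilon\sim\Big(1-\frac w\pi\Big)\mathcal N(0,1-b^2)+\frac w\pi\,\mathcal N(1,1-b^2).$$
Then $b\in[1/3,1/2]$, $\varepsilon$ is centered, and A1–A3 hold. Moreover, $F_Y=(1-w)\Phi+w\Phi(\cdot-1)$, so the path lies in $\Theta_d(\delta)$. The conditional density of $Y$ given $u^\top X=z$ is
$$q_\pi(y\mid z)=(1-\pi)\varphi(y)+(\pi-w)\phi_b(y\mid z)+w\phi_b(y-1\mid z)\ \ge\ \varphi(y)/4.$$

*The coefficients $\gamma_k$.* For $0\le b\le1/2$,
$$\frac{\phi_b(y\mid z)^2\varphi(z)}{\varphi(y)}\le C\exp\left\{-\frac{(1+b^2)(y^2+z^2)-4byz}{2(1-b^2)}\right\}\le Ce^{-(y^2+z^2)/6}.$$
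Differentiation in $\pi$ multiplies each Gaussian term of $q_\pi$ by a polynomial in $(y,z)$ of degree at most two with bounded coefficients. The shift by one costs a factor $\varphi(y-1)/\varphi(y)\le e^y$. Hence (6) holds with $\eta=1/4$ and $\sum_k\gamma_k\le C$.

By (9), the first two Hermite coefficients of $z\mapsto q_\pi(y\mid z)$ are
$$(1-w)\varphi(y)+w\varphi(y-1)\qquad\text{and}\qquad\tfrac14y\varphi(y)+wb\{(y-1)\varphi(y-1)-y\varphi(y)\}.$$
Differentiating in $\pi$, we find $\gamma_0=0$ and $\gamma_1\le Cw^2\le C\delta^2$.

*The information.* If $d<4n$, then $\kappa\le5$ and $I_n\le n\mathbb E\ell_1^2\le Cn\le C\rho(\delta)^{-2}$. If $d\ge4n$, Proposition 5.2 with $K=2$ and the inequality $n/\sqrt d\le1+n^2/d$ give
$$I_n\le Cn(\delta^2r+r^2)\le C\left(1+\frac{\delta^2n^2}d+\frac{n^3}{d^2}\right)\le C\rho(\delta)^{-2}.$$

*The targets.* Lemma E.1 gives the lower bounds for $\pi$ and $b=1/(4\pi)$ over $\Theta_d(\delta)$. Those over $\Theta_d$ follow by taking $\delta=0$. Taking $\delta=1/6$ and the target $\alpha=w/\pi$ gives the bound $c\rho(1/6)\ge c\rho(1)$ for $\alpha$.

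Finally, let $F_{\pi,w}$ be the error c.d.f. on the path. Its first two derivatives in $\pi$ are continuous in $(\pi,w)$ for the uniform norm. Choose $\xi\ne0$ with $e^{i\xi}=1$. The characteristic function of $F_{\pi,w}$ at $\xi$ has modulus $\exp\{-(1-b^2)\xi^2/2\}$, whose derivative in $\pi$ is nonzero. Hence $\partial_\pi F_{\pi,w}$ is never the zero function, and $\|\partial_\pi F_{\pi,w}\|_\infty\ge c$ by compactness. Taylor's formula then gives
$$\|F_{\pi,w}-F_{\pi',w}\|_\infty\ge c|\pi-\pi'|\qquad\text{for }|\pi-\pi'|\le c,$$
and Lemma E.1 applies to $F$. ∎

## Appendix F: Proofs of Propositions 6.1 and 6.2

**Proof of Proposition 6.1.** *Part 1.* The estimator $\pi_n'$ does not use $F^*$, which gives the upper bound.

For the lower bound, take the path of Appendix E with $w=0$. Replace each response, independently and with probability $1/2$, by a fresh draw from the c.d.f. $G$ of $\mathcal N(0,10^{-4})$. Note that $\|G-\Phi\|_\infty\ge0.4$. The new data follow (1), with proportion $\pi/2\ge1/4$, $H=\Phi$ and
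$$F^*=\frac{(1-\pi)\Phi+G}{2-\pi}.$$
Assumptions A1 and A2 hold, and by (2),
$$\|F_Y-F^*\|_\infty=\frac{\pi\|G-\Phi\|_\infty}{2(2-\pi)}\ge\frac1{15}.$$
The replacement does not depend on the parameters, so it cannot increase total variation distances. The lower bound $c\rho(0)$ therefore persists.

*Part 2.* Give weights $\pi$ and $1-\pi$ to the slopes $b_1u$ and $b_2u$, where $b_1=1/(8\pi)$ and $b_2=-1/\{8(1-\pi)\}$. Take zero intercepts and errors $\mathcal N(0,1-b_j^2)$. For $\pi\in\{1/2,3/4\}$, we have $|b_j|\le1/2$ and $b_1-b_2\ge1/2$.

By (9), the density of one observation relative to $p_0$ is
$$1+\sum_{k\ge1}\mu_kh_k(y)h_k(u^\top x),\qquad\mu_k=\pi b_1^k+(1-\pi)b_2^k.$$
Here $\mu_1=0$ and $|\mu_k|\le2^{-k}$. Let $U,U'$ be independent and uniform on the sphere. For $2n<d$,
$$1+\chi^2(Q_\pi,p_0^{\otimes n})=\mathbb E\Big\{1+\sum_{k\ge2}\mu_k^2(U^\top U')^k\Big\}^n\le\mathbb Ee^{n(U^\top U')^2}\le(1-2n/d)^{-1/2},$$
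because the even moments of $U^\top U'$ are at most those of $\mathcal N(0,1/d)$. If $n=o(d)$, the total variation distance between $Q_{1/2}$ and $Q_{3/4}$ thus tends to zero. ∎

**Proof of Proposition 6.2.** Let $\mu_k=\sum_j\pi_jb_j^k$ and $\mu=(\mu_1,\dots,\mu_{2J})$.

*Upper bound.* We use a moment matrix, as in [14]. Define
$$\Gamma(\mu)=\mathbf m^\top\mathbf H^{-1}\mathbf m,\qquad\mathbf m=(\mu_i)_{1\le i\le J},\qquad\mathbf H=(\mu_{i+j})_{1\le i,j\le J}.$$
The matrix $\mathbf B=(b_j^i)_{1\le i,j\le J}$ is invertible. With $\mathbf p=(\pi_j)_j$, we have $\mathbf m=\mathbf B\mathbf p$ and $\mathbf H=\mathbf B\,\mathrm{diag}(\mathbf p)\mathbf B^\top$, so that $\Gamma(\mu)=\pi$. The function $\Gamma$ is Lipschitz on a fixed neighborhood of the compact set of admissible $\mu$. It is also unchanged when each $\mu_k$ is replaced by $s^k\mu_k$ with $s\ne0$.

Take $R$, $v$ and $T$ as in Section 4, and now put $s=u^\top v$. Given $R$, the function $\mathbb E(Y^k\mid T)$ is a polynomial of degree at most $k$ in which $T^k$ has coefficient $s^k\mu_k$. Hence
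$$\mathbb E\{Y^kh_k(T)\mid R\}/\sqrt{k!}=s^k\mu_k.$$
For $k\le2J$, the empirical versions of these moments have conditional variance at most $C/n$. Apply $\Gamma$ to them and project on $[0,1]$, using the value one if the matrix is singular. By the two properties of $\Gamma$, the conditional risk is at most $Cs^{-2J}/\sqrt n$ whenever $s>0$.

As in Lemma A.1, $0<1/s\le C\|R\|$ outside an event of probability at most $C/n$. By the Marcinkiewicz–Zygmund inequality, each coordinate of $R-\mathbb ER$ has $L^{2J}$ norm at most $C/\sqrt n$. Minkowski's inequality then gives $\mathbb E\|R\|^{2J}\le C\kappa^J$, which proves the upper bound.

*Lower bound.* Take $\alpha_j=0$ and $\varepsilon_j\sim\mathcal N(0,1-b_j^2)$, and work near the interior point $\pi_j=1/(2J)$, $b_j=j/(3J)$.

The Jacobian of $(\pi_j,b_j)_j\mapsto\mu$ is nonsingular there. Indeed, a vanishing combination of its rows defines a polynomial of degree at most $2J$ with a zero at $0$ and double zeros at all the $b_j$, and such a polynomial is zero. There is therefore a smooth path, parametrized by $\theta=\mu_{2J}$, along which $\mu_1,\dots,\mu_{2J-1}$ are constant.

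Let $Q(x)=\prod_j\{x-j/(3J)\}^2$. At the base point, the derivative of $\sum_j\pi_jQ(b_j)$ along the path is zero, because the zeros of $Q$ are double. Expanding $Q$ shows that this derivative also equals $Q(0)\,d\pi/d\theta+1$. Hence $|d\pi/d\theta|\ge c$ on a short interval, on which we may also assume $\pi\le3/4$ and $b_J\le1/2$.

By (9),
$$q_\theta(y\mid z)=\varphi(y)\Big\{1+\sum_{k\ge1}\mu_kh_k(y)h_k(z)\Big\}\ge\varphi(y)/4.$$
Thus $\gamma_k=0$ for $k<2J$, and $\sum_k\gamma_k=\sum_{k\ge2J}(d\mu_k/d\theta)^2\le C$. For $d\ge4n$, Proposition 5.2 with $K=2J$ gives
$$I_n\le Cnr^{2J}\le C(1+n\kappa^{-2J}).$$
For $d<4n$, the same final bound follows from $I_n\le Cn$. Lemma E.1 completes the proof. ∎
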